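# Distributed Players Reach an (ε, δ)-Optimal Allocation as Fast as a Central Controller

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that $N$ players share $K$ channels of unknown quality and can detect one another only through collisions. Chapter 5 of Verma's thesis *Sequential Decision Problems with Weak Feedback* judges a policy by its sample complexity: the number of rounds after which the total mean reward is within $\epsilon$ of the optimum with probability $1-\delta$. We determine this quantity in the worst case. For $N\le K/2$, $\epsilon\le N/32$ and $\delta\le1/8$, it is

$$\Theta\!\left(\frac{K\,(N+\log(1/\delta))}{\epsilon^2}\right).$$

The lower bound holds even for a central controller. The upper bound is attained by identical players who have no identities, no shared randomness and no knowledge of $N$. In particular, at a fixed load $N/K$ and a fixed tolerance per player, the number of rounds does not grow with the network, even when $\delta=e^{-N}$.

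**Keywords:** Multi-Player Multi-Armed Bandits, Pure Exploration, Sample Complexity, Distributed Learning, Descending Auction

## 1 Sample Complexity in Multi-Player Multi-Armed Bandits

The DLC algorithm (Verma et al., 2019; Verma, 2022, Chapter 5) organizes the whole network before learning begins. The players spread out, count themselves and choose a leader, who then explores the arms and announces an allocation. Organizing takes order $K\log(K/\delta)$ rounds whatever the tolerance, and only one player gathers samples.

How much of this delay is forced by the absence of a controller? A controller with $N$ players and $2N$ arms needs only $O(1/\alpha^2)$ rounds to lose at most $\alpha$ per player. In that time a distributed player can meet only a bounded number of arms. The good arms may also be clustered, so the players cannot simply divide the arms and each keep the best of her share.

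We show that the absence of a controller nevertheless costs only a constant factor. The contributions are as follows.

- We give an algorithm, Distributed Descending Auction (DDA), with sample complexity $O(K(N+\log(1/\delta))/\epsilon^2)$ for every $N\le K$ (Theorem 1). It has the same inputs as DLC. The bound has no additive coordination term and no extra logarithmic factor.
- DDA replaces the leader by many local keepers. Each keeper ranks a block of arms so that every prefix of her ranking is nearly optimal. A falling price then decides how many players each block receives.
- The bound matches the centralized lower bound in $N$, $K$, $\epsilon$ and $\delta$ simultaneously when $N\le K/2$ (Theorem 2).

### 1.1 Related Work

The thesis takes the notion of an $(\epsilon,\delta)$-optimal allocation from Tibrewal et al. (2019). Its centralized counterpart was solved by Zhou, Chen and Li (2014). For $N\le K/2$, they show that selecting $N$ arms with average loss $\alpha$ takes $\Theta(K\alpha^{-2}(1+\log(1/\delta)/N))$ samples. Theorem 2 is essentially their lower bound expressed in rounds, and we prove it only for completeness. The new result is Theorem 1.

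Most work on bandits with collisions concerns cumulative regret; see the survey of Boursier and Perchet (2024). SIC-MMAB (Boursier and Perchet, 2019), DPE1 (Wang et al., 2020) and SynCD (Zhou et al., 2025) approach centralized performance after an initialization of at least $K$ rounds. Their protocols can simulate a controller at a polynomial overhead, which is negligible only when $\epsilon$ is small. Collaborative pure exploration (Hillel et al., 2013; Karpov et al., 2020) assumes an explicit communication channel and has no collisions. We know of no earlier distributed policy that attains the centralized sample complexity throughout the range above.

Several ingredients of DDA are borrowed. Settling on a free arm and estimating $N$ from collisions come from Musical Chairs (Rosenski et al., 2016). Collisions carry messages in DLC, SIC-MMAB and DPE1. The ranking routine adapts median elimination (Even-Dar et al., 2006) and sequential halving (Karnin et al., 2013). Auctions were used for this problem by Kalathil et al. (2014), with communicated bids. Encoding quality as a waiting time appears in opportunistic carrier sensing (Zhao and Tong, 2005).

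## 2 Problem Setup

There are $K$ arms and $1\le N\le K$ players. The rewards of arm $k$ lie in $[0,1]$ and follow a fixed distribution with mean $\mu_k$. Rewards are independent across arms and rounds.

In each round a player plays one arm or stays silent, as the non-leaders of DLC do. Remark 1 removes the need for silence. If she is *alone* on her arm, she observes this fact and the reward. If she is not, she earns nothing and observes only that a collision occurred.

The players start together and share the numbering of the arms. They run the same program on the input $(K,\epsilon,\delta)$, with independent private randomness.

Write $\mu(S)=\sum_{k\in S}\mu_k$, and let $\mathrm{OPT}_j$ be the sum of the $j$ largest means. The *shortfall* in round $t$ is

$$r_t=\mathrm{OPT}_N-\mu(\{k:\text{exactly one player plays }k\text{ in round }t\}).$$

**Definition 1.** A policy has *sample complexity* at most $T$ if, on every instance, $\mathbb P\{r_t\le\epsilon\}\ge1-\delta$ for all $t\ge T$.

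This is the definition of the thesis, with colliding players explicitly counted as earning zero. We assume $0<\epsilon<N$, since $r_t\le N$ always. The letters $C$ and $c$ denote positive universal constants that may change from line to line.

## 3 Algorithm with No Leader

### 3.1 DDA Algorithm

Put $L=\log(100/\delta)$ and $\xi=\epsilon/A$, where $A\ge4$ is a universal constant chosen at the end of the analysis. None of the constants in Lemmas 1–5 depends on $A$.

A *level* is a power of two $h\ge1$ with $\xi/2\le h\le K$. It serves as a guess of $N$. Each level has the parameters

$$n=\lceil h/256\rceil,\qquad m=\lceil K/n\rceil,\qquad q=32h,\qquad R=\lceil n(n+L)/\xi^2\rceil,$$

and a fixed partition of the arms into $n$ *blocks* of at most $m$ arms each. A player is silent whenever no rule tells her to play, or when the arm named by a rule does not exist.

> **DDA: Distributed Descending Auction** (for player $p$)
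>
> 1. Play arm 1. If alone, apply *RankAndScore* to all $K$ arms with $R=\lceil(1+L)/\xi^2\rceil$, and then play the first-ranked arm forever.
> 2. Otherwise obtain a level $h_p$ from the Census.
> 3. For every level $h\in[2^{-10}h_p,2^{10}h_p]$, take part in the *run* of $h$ during its window. A run consists of Staffing followed by two *sales*. A sale consists of Local Learning, Descending Auction and Delivery.
> 4. After the last of these windows, play the owned arm forever, or arm 1 if none is owned.

The windows are consecutive time intervals that follow the Census. A level $2^j\le L$ is assigned to window $j\bmod 21$ among the first 21 windows. The levels larger than $L$ then receive one window each, in increasing order. A run starts when its window starts, and each window is as long as the longest run assigned to it. A player takes part in at most 21 consecutive levels, so her runs lie in distinct windows.

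#### 3.1.1 Census

For each level $h$ in turn, every player plays uniformly at random on arms $1,\dots,h$ for

$$\tau_h=\left\lceil \frac{512KL}{h\xi}+60\log\frac K\xi\right\rceil$$

rounds. Her level $h_p$ is the smallest $h$ at which she was alone in at least half of the rounds. If there is none, $h_p$ is the largest level.

#### 3.1.2 Staffing

Arms $1,\dots,2n$ serve as *posts*. In each of $mR$ rounds, a player without a post draws $u$ uniformly from $\{1,\dots,q\}$ and plays arm $u$ if $u\le2n$. If she is alone, she takes that post and plays it for the rest of the phase.

Posts $1,\dots,n$ form the first crew and the other posts form the second crew. Posts $u$ and $n+u$ serve block $u$. In the first sale, members of the first crew are *keepers* and members of the second crew are *deputies*. In the second sale the crews exchange roles.

A player bids only in the run of her own level $h_p$. She bids in the second sale if she belongs to the first crew, and in the first sale otherwise. Thus every player bids exactly once, and never while she is a keeper.

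#### 3.1.3 Local Learning

Each keeper first finds out which arms of her block are already owned. For $i=1,\dots,m$, three rounds are played.

1. Each deputy plays the $i$-th arm of her block. Each keeper who owns an arm plays that arm.
2. Each keeper plays the $i$-th arm of her block. So does each deputy who collided in round 1.
3. Each keeper plays the $i$-th arm of her block. Each owner who is not a keeper plays her own arm.

The keeper *lists* the $i$-th arm if she was alone in rounds 2 and 3. She then applies the following routine to her list.

> **Sub-routine: RankAndScore** (input: a list of $\ell\le m$ arms and an integer $R$)
>
> 1. For $r=1,2,\dots$, as long as $\ell_r:=\lceil \ell/2^{r-1}\rceil\ge2$: draw $r^4R$ fresh samples of each of the first $\ell_r$ entries. Sort these entries by decreasing sample mean, breaking ties by index.
> 2. Draw $R$ fresh samples of every entry. Let $Y(j)$ be the sum of the sample means of the first $j$ entries.
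> 3. Let $\bar Y$ be the least concave majorant of $Y$ on $\{0,\dots,\ell\}$. Return the list and the *scores* $s_j=\bar Y(j)-\bar Y(j-1)$.

The scores are non-increasing and lie in $[0,1]$. Since $\ell_r\le 4m2^{-r}$ and $\sum_r r^42^{-r}=150$, the routine uses at most $601mR$ samples. The keeper is given $1202mR$ rounds and repeats every pull that collides. If she does not finish, she stays silent for the rest of the sale.

#### 3.1.4 Descending Auction

The auction has $2R$ frames of $m$ rounds each. *Position* $i$ of a block is *open* in frame $f$ if $i\le\ell$ and $s_i\ge1-f/R$. In round $i$ of a frame, the players act as follows.

- Each keeper plays the $i$-th arm of her block if position $i$ is not open.
- Each bidder without a ticket draws $u$ uniformly from $\{1,\dots,q\}$. If $u\le n$, she plays the $i$-th arm of block $u$. If she is alone, she wins the *ticket* for that position.
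- Each ticket holder plays the arm on which she won her ticket.

Here the $i$-th arm of a block only represents the $i$-th place in the keeper's ranking. The actual arms are handed out next.

#### 3.1.5 Delivery

Ticket holders stay where they are for $2m$ rounds. In the first $m$ rounds, each keeper plays the first $\ell$ arms of her block in turn and records the positions at which she collides. If there are $j$ of them, she matches them with the first $j$ arms of her ranking.

In round $i$ of the remaining $m$ rounds, she plays the position matched with the $i$-th arm of her block, if there is one. A ticket holder who collides in exactly one of these $m$ rounds, say round $i$, becomes the *owner* of the $i$-th arm of that block.

### 3.2 Analysis of DDA

**Theorem 1.** *Let $1\le N\le K$, $0<\epsilon<N$ and $0<\delta\le1/2$. On every instance, with probability at least $1-\delta$, DDA has $r_t\le\epsilon$ simultaneously for all*

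$$t\ \ge\ C\,\frac{K\,(N+\log(1/\delta))}{\epsilon^2}.$$

The proof uses four lemmas, which are proved in Section 5. Call a level *regular* if $N/32<h<64N$. Call player $p$ *regular* if $h_p$ is regular, and *stray* otherwise. Put $J=\xi N/K$, so that $J\le\xi\le N/4$.

**Lemma 1.** *Let $N\ge2$. With probability at least $1-e^{-L}$, at most $J$ players are stray.*

In Lemmas 2 and 4 we condition on such an outcome of the Census. There are at most 11 regular levels, and any two differ by a factor of at most $2^{10}$. Hence every regular player takes part in the run of every regular level. We assume nothing about stray players except that they cannot anticipate fresh random draws.

At a regular level,

$$n\le N<q\le2^{13}n,\qquad mJ\le C\xi,\qquad \frac{q(N+L)}R\le C\xi^2,\qquad \frac{N+L}{R}\le C\xi. \tag{1}$$

There are also at least $3n-1$ regular players. Indeed, there are at least $\lceil3N/4\rceil\ge2$ of them, and $n<N/4$ whenever $n\ge2$.

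**Lemma 2.** *In the run of a regular level, let $v$ be the number of posts not held by regular players after Staffing. With probability at least $1-e^{-L}$, we have $mv\le C\xi$.*

For a list given to RankAndScore, let $F(j)$ be the sum of its $j$ largest means. Let $M(j)$ be the sum of the means of the first $j$ arms in the returned order.

**Lemma 3.** *Let $\eta>0$ satisfy $R\eta^2\ge1$. There is a function $G\ge0$ of the samples, with $\mathbb E\,e^{2R\eta G}\le e^3$, such that for all $0\le j\le\ell$,*

$$F(j)-(6j\eta+2G)\ \le\ \bar Y(j)\ \le\ M(j)+(6j\eta+2G).$$

One error variable covers every $j$. This matters because a keeper does not know how many players her block should receive.

**Lemma 4.** *Consider a sale in the run of a regular level, and suppose that the conclusion of Lemma 2 holds. Suppose that $b$ regular players bid in this sale and that $a$ regular players bid in earlier sales. Given the past, with probability at least $1-2e^{-L}$, there is a set $D$ of arms such that:*

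1. *no arm of $D$ was owned by a regular player before the sale;*
2. *after the sale, the arms of $D$ are owned by $|D|$ distinct regular bidders of this sale;*
3. *$|D|\ge b-C\xi$ and $\mu(D)\ge\mathrm{OPT}_{a+b}-\mathrm{OPT}_a-C\xi$.*

**Proof of Theorem 1.** If $N=1$, apply Lemma 3 with $\eta=\xi$ and $j=1$. By Markov's inequality, $G\le(3+L)/(2R\xi)\le2\xi$ with probability at least $1-e^{-L}$. The shortfall is then at most $C\xi$ after $1+601KR$ rounds.

Now let $N\ge2$. We first count rounds. There are at most $2+\log_2(K/\xi)$ levels, and $\sum_h1/h\le4/\xi$. The Census therefore lasts at most

$$CKL/\xi^2+C\log^2(K/\xi)\le CK(N+L)/\xi^2$$

rounds, since $\log^2(K/\xi)\le CK/\xi$ and $\xi\le N$. Because $n\ge\xi/512$, the run of level $h$ lasts at most $CmR\le CK(h+L)/\xi^2$ rounds. Regular players take part only in levels below $2^{16}N$. Adding the 21 initial windows and a geometric series, all regular players reach Step 4 by round

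$$T=CK(N+L)/\xi^2.$$

We apply Lemma 1 once, Lemma 2 at most 11 times and Lemma 4 at most 22 times. All their conclusions hold except with probability $56e^{-L}\le\delta$.

Let $U$ be the union of the sets $D$, which are disjoint by item 1. Let $N'\ge N-J$ be the number of regular players. Each of them bids once, so the bounds in item 3 telescope:

$$|U|\ge N'-C\xi\ge N-C\xi,\qquad \mu(U)\ge\mathrm{OPT}_{N'}-C\xi\ge\mathrm{OPT}_N-C\xi.$$

From round $T$ on, $|U|$ regular players play the arms of $U$. Each of the other $N-|U|\le C\xi$ players spoils at most one of these arms in a round. Hence $r_t\le C\xi$ for all $t\ge T$.

Finally, choose $A$ large enough that $C\xi\le\epsilon$ in both cases, and note that $L\le C\log(1/\delta)$. ∎

**Remark 1.** Silence can be avoided by playing every round twice, provided $K\ge2$. A silent player plays arm 1 in the first copy and arm 2 in the second. An active player plays her arm in both copies. She uses the feedback of the second copy if her arm is arm 1, and of the first copy otherwise. The last step of the proof already allows the remaining $N-|U|$ players to act arbitrarily.

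### 3.3 Optimality of DDA and Comparison with DLC

A *controller* chooses up to $N$ arms in every round and sees all their rewards. It can simulate any distributed policy.

**Theorem 2** (cf. Zhou, Chen and Li, 2014). *Let $N\le K/2$, $0<\epsilon\le N/32$ and $0<\delta\le1/8$. If a controller has $\mathbb P\{r_T\le\epsilon\}\ge1-\delta$ on every Bernoulli instance, then*

$$T\ge c\,\frac{K\,(N+\log(1/\delta))}{\epsilon^2}.$$

**Corollary 1.** *In this range, the optimal sample complexity is $\Theta(K(N+\log(1/\delta))/\epsilon^2)$, with or without a controller. If moreover $\epsilon=\alpha N$ and $\delta\ge e^{-N}$, it is $\Theta((K/N)/\alpha^2)$.*

The leader of DLC explores until it reaches accuracy $\epsilon/N$ per arm. Its guarantee is therefore of order $KN^2\epsilon^{-2}\log(KN/(\epsilon\delta))$ in the worst case. (The bound printed in the thesis has $\epsilon$ where the stopping rule has $\epsilon/N$; we follow the stopping rule.) Theorem 1 improves this by a factor of order at least $N$, and of order $N^2$ when $\delta\le e^{-N}$.

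For $K=2N$, fixed $\alpha$ and $\delta=e^{-N}$, the first phase of DLC alone lasts order $N^2$ rounds. DDA reaches an $(\epsilon,\delta)$-optimal allocation in $O(1)$ rounds.

**Remark 2.** The equivalence with a controller needs some restriction on the load. Let $N=K\ge2$ and $\epsilon<1$, and let every mean equal 1. A controller is optimal from the first round. For each of two distributed players, consider the first $T$ actions she would take if all her transmissions collided. These two sequences are independent and identically distributed, so they coincide with probability at least $(K+1)^{-T}$. In that case they are the actual sequences, and both players earn nothing. Hence $T\ge\log(1/\delta)/\log(K+1)$.

## 4 Summary and Future Directions

When at most half of the channels are needed, identical players who detect only collisions reach an $(\epsilon,\delta)$-optimal allocation in the same order of time as a controller. They never agree on the value of $N$.

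The constants are large and have not been optimized, and we report no experiments. Unlike DLC, DDA does not adapt to large gaps between the means and does not try to keep collisions rare. It remains open whether these properties are compatible with Theorem 1, and what the optimal sample complexity is as $N/K\to1$.

## 5 Appendix

### A bound for collision-free plays

**Lemma 5.** *Throw $b$ balls independently and uniformly into $q$ bins. Fix a set $P$ of balls and a set $V$ of bins. Let $Z$ be the number of balls of $P$ that are alone in a bin of $V$.*

- *(a) If $q\ge\max\{2,b\}$, then $\mathbb Ee^{-Z}\le\exp(-c|P||V|/q)$.*
- *(b) If $q\ge32b$ and $V$ contains all bins, then $\mathbb Ee^{-Z}\le e^{-3|P|/4}$.*
- *(c) If $b\ge32q$, then $\mathbb Ee^{Z}\le e^{|P|/4}$.*

*Proof.* For $|\theta|\le1$, let $\mathbb P_\theta$ be the law with density proportional to $e^{\theta Z}$. Then

$$\log\mathbb Ee^{Z}=\int_0^1\mathbb E_\theta Z\,d\theta,\qquad \log\mathbb Ee^{-Z}=-\int_{-1}^0\mathbb E_\theta Z\,d\theta.$$

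Adding one ball changes $Z$ by $-1$, $0$ or $1$. So under $\mathbb P_\theta$, given all other balls, the probabilities that a ball lands in two given bins differ by a factor of at most $e^2<8$. Each such probability therefore lies in $[1/(8q),\,8/(q+7)]$. By averaging, the same holds given any subset of the other balls.

Let $\pi$ be the $\mathbb P_\theta$-probability that a given ball of $P$ is counted in $Z$. Reveal this ball first and the others one at a time. In the three cases we obtain, respectively,

$$\pi\ge\frac{|V|}{8q}\Big(\frac{q-1}{q+7}\Big)^{b-1}\ge\frac{e^{-8}|V|}{8q},\qquad \pi\ge1-\frac{8b}q\ge\frac34,\qquad \pi\le\Big(1-\frac1{8q}\Big)^{b-1}\le\frac14.$$

Summing over $P$ and integrating over $\theta$ proves the claims. ∎

We use part (a) in Staffing and in the Auction at a regular level. In round $t$, condition on the past and on the current actions of the stray players. The balls are the $b_t\le N<q$ regular players who draw in this round. The set $V_t$ will consist of bins in which a lone ball is certain to win a post or a ticket. Let $Z_t$ count the resulting wins.

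By (a), $\exp\sum_t(c\,b_t|V_t|/q-Z_t)$ is a supermartingale. Each player wins at most once in a phase, so $\sum_tZ_t\le N$. Markov's inequality gives, with probability at least $1-e^{-L}$,

$$\sum_t b_t|V_t|\le Cq(N+L). \tag{2}$$

### Proof of Lemma 1

Say that a player *errs* at a level $h\le N/32$ if she is alone in at least half of its rounds. Say that she errs at the level in $[32N,64N)$, if that level exists, when she is alone in fewer than half of its rounds. The largest level exceeds $K/2>N/32$, so every stray player errs at one of these levels.

Fix such a level $h$ and a set of $j$ players. By Lemma 5(c) or 5(b), independence of the rounds and Markov's inequality, all $j$ of them err with probability at most $e^{-j\tau_h/4}$.

Put $x=K/\xi\ge4$ and $j=\lfloor\xi h/(128K)\rfloor+1$. Since $h\ge\xi/2$, we have $eN/j\le256ex^2$. Also

$$\frac{\tau_h}4\ge\frac{128KL}{h\xi}+15\log x\ge\frac Lj+\log(256ex^2)+\log(2x).$$

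The probability that at least $j$ players err at level $h$ is thus at most

$$(eN/j)^je^{-j\tau_h/4}\le e^{-L}/(2x).$$

There are at most $2+\log_2x\le2x$ levels. So, with probability at least $1-e^{-L}$, the number of stray players is at most $\sum_{h<64N}\xi h/(128K)\le J$. ∎

### Proof of Lemma 2

Let $V_t$ be the set of posts that are neither held by a regular player nor played by a stray player in round $t$. Then $|V_t|\ge v-J$.

If $v\ge1$, at most $2n-1$ regular players ever hold posts, so $b_t\ge n$ in every round. Now (2) gives $mRn(v-J)\le Cq(N+L)$. By (1),

$$mv\le mJ+C(N+L)/R\le C\xi. \qquad ∎$$

### Proof of Lemma 3

**The error variable.** Condition on the stages before stage $r$. Let $z_1,\dots,z_{\ell_r}$ be the errors of the sample means in stage $r$, with the arms indexed by decreasing true mean. Put $\eta_r=\eta/r^2$ and

$$G_r=\max_{0\le j\le\ell_r}\sum_{i\le j}(|z_i|-\eta_r).$$

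For $\theta=4r^2R\eta$, Hoeffding's lemma gives

$$\mathbb Ee^{\theta(|z_i|-\eta_r)}\le2\exp\Big(\frac{\theta^2}{8r^4R}-\theta\eta_r\Big)=2e^{-2R\eta^2}\le1.$$

The maximal inequality for non-negative supermartingales yields $\mathbb P\{G_r\ge y\}\le e^{-\theta y}$. Hence, conditionally on the earlier stages,

$$\mathbb Ee^{2R\eta G_r}\le\big(1-1/(2r^2)\big)^{-1}\le e^{1/r^2}.$$

Define $G_0$ in the same way for Step 2 of the routine, using the returned order and the offset $\eta$. It obeys the bound for $r=1$. Therefore $G=G_0+\sum_{r\ge1}G_r$ satisfies $\mathbb Ee^{2R\eta G}\le e^{1+\pi^2/6}\le e^3$.

**The ranking.** Fix $j\ge1$. Let $\varphi_r$ be the largest total mean of $j$ arms among the first $\max\{j,\ell_r\}$ entries before stage $r$. Then $\varphi_1=F(j)$, and the value after the last stage is $M(j)$. If $\ell_r\le j$, stage $r$ only permutes entries among the first $j$, so $\varphi_{r+1}=\varphi_r$.

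Suppose that $\ell_r>j$. Let $S$ consist of the $j$ best of the $\ell_r$ sampled arms. Call the first $\ell'=\max\{j,\ell_{r+1}\}$ entries after sorting *kept*. Suppose that $d$ members of $S$ are not kept. If $d=0$, nothing is lost.

Otherwise let $H$ be the set of kept arms outside $S$, so that $|H|=\ell'-j+d\ge d$. If $i\in S$ is not kept and $k\in H$, then $\mu_i-\mu_k\le|z_i|+|z_k|$. Replace the $d$ missing arms by the $d$ best arms of $H$, whose average mean is at least that of $H$. This gives

$$\varphi_r-\varphi_{r+1}\le\sum_{i\le j}|z_i|+\frac d{|H|}\sum_{k\le\ell_r}|z_k|\le3j\eta_r+2G_r,$$

because $d/|H|\le j/\ell'\le\min\{1,2j/\ell_r\}$. Summing over the stages,

$$F(j)-M(j)\le5j\eta+2\sum_{r\ge1}G_r. \tag{3}$$

**The scores.** We have $|Y(j)-M(j)|\le j\eta+G_0$. Together with (3) and $\bar Y\ge Y$, this proves the lower bound.

The function $j\mapsto F(j)+j\eta+G_0$ is concave and dominates $Y$, so it dominates $\bar Y$. Together with (3), this proves the upper bound. ∎

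### Proof of Lemma 4

**Step 1: sound blocks.** Call a block *sound* if it has a regular keeper and a regular deputy, and the keeper finishes RankAndScore. While ranking, a regular keeper collides only with stray players. These cause at most $1202mRJ$ such collisions in total, so at most $2J$ regular keepers fail to finish. The number $W$ of arms outside sound blocks thus satisfies

$$W\le m(v+2J)\le C\xi.$$

In a sound block, no arm owned by a regular player is listed. If its owner is a keeper, the deputy detects her in round 1 of the check and reports this in round 2. Otherwise the block's keeper detects her in round 3. Any other arm of a sound block is omitted only if a stray player played it during its check. This affects at most $3mJ$ arms.

Condition on the lists. Generate each regular keeper's collision-free samples in advance, as independent sequences, one for each arm. Lemma 3 with $\eta=\xi/n$ then defines independent variables $G_B$ for the blocks $B$ with regular keepers, whether or not those keepers finish. With probability at least $1-e^{-L}$,

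$$\sum_BG_B\le\frac{3n+L}{2R\eta}\le2\xi.$$

On this event, take any prefix lengths $j_B$ in the sound blocks with $\sum_Bj_B\le N+mJ$. Since $N+mJ\le Cn$, Lemma 3 gives

$$\sum_BF_B(j_B)-C\xi\ \le\ \sum_B\bar Y_B(j_B)\ \le\ \sum_BM_B(j_B)+C\xi. \tag{4}$$

**Step 2: a benchmark.** Regular players own at most $a$ arms. Choose $b$ of the $a+b$ best arms that no regular player owns. Their total mean is at least $\mathrm{OPT}_{a+b}-\mathrm{OPT}_a$. All but $W+3mJ$ of them are listed in sound blocks, say $j_B$ of them in block $B$.

Let $Q$ consist of the first $j_B$ positions of every sound block $B$, and let $s(Q)$ be their total score. By (4),

$$b-C\xi\le|Q|\le b,\qquad s(Q)\ge\mathrm{OPT}_{a+b}-\mathrm{OPT}_a-C\xi. \tag{5}$$

**Step 3: the auction.** Call a position *sold* if a regular bidder holds its ticket. Holders keep playing their arms, so no position is sold twice. In a sound block, only open positions can be sold. At the end of frame $f$, define:

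- $S_f$, the number of sold positions in sound blocks;
- $u_f$, the number of open and unsold positions in sound blocks;
- $w_f$, the number of regular bidders without a ticket.

Put $k_f=\min\{u_f,w_f\}$.

Let $t$ be round $i$ of frame $f$. Take $V_t$ to be the set of sound blocks whose position $i$ is open and unsold, and whose $i$-th arm is not played by a stray player in that round. Throughout the frame $b_t\ge w_f$, and the sizes $|V_t|$ add up to at least $u_f-mJ$. By (2), with probability at least $1-e^{-L}$,

$$\sum_{f=1}^{2R}(k_f-mJ)_+^2\le Cq(N+L).$$

The Cauchy–Schwarz inequality and (1) then give

$$\frac1R\sum_{f=1}^{2R}k_f\le2mJ+C\sqrt{\frac{q(N+L)}R}\le C\xi. \tag{6}$$

Let $Q_f$ be the set of positions in $Q$ that are open in frame $f$. We have $u_f\ge|Q_f|-S_f$. At most $W$ regular bidders hold tickets outside sound blocks, so $w_f\ge b-W-S_f$. Since $|Q_f|\le b$, it follows that

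$$S_f\ge|Q_f|-W-k_f. \tag{7}$$

A position sold in a sound block in frame $f$ has score at least $(1-f/R)_+$. A position with score $s$ is open in at least $Rs-1$ of the frames $1,\dots,R-1$. So the total score $\Sigma$ of the sold positions in sound blocks satisfies

$$\Sigma\ \ge\ \frac1R\sum_{f=1}^{R-1}S_f\ \ge\ s(Q)-\frac NR-W-\frac1R\sum_{f=1}^{R-1}k_f\ \ge\ s(Q)-C\xi. \tag{8}$$

For $f>R$ we have $Q_f=Q$. Averaging (7) over these frames and using (6) gives

$$S_{2R}\ge|Q|-C\xi. \tag{9}$$

**Step 4: delivery.** Let $j'_B$ be the number of positions recorded by the keeper of a sound block $B$. The recorded positions include all sold ones, and at most $mJ$ others in total. Thus $\sum_Bj'_B\le N+mJ$. Scores are non-negative and non-increasing, so $\sum_B\bar Y_B(j'_B)\ge\Sigma$.

In the second half of Delivery, stray players hit at most $mJ$ regular ticket holders. Every other regular holder in a sound block becomes the owner of the arm matched with her position. Let $D$ be the set of these arms.

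Item 1 holds because the arms of $D$ were listed in sound blocks, and item 2 holds by construction. By (5) and (9),

$$|D|\ge S_{2R}-mJ\ge b-C\xi.$$

The set $D$ is obtained from the union of the prefixes of lengths $j'_B$ by removing at most $2mJ$ arms. By (4), (8) and (5),

$$\mu(D)\ge\sum_BM_B(j'_B)-2mJ\ge\Sigma-C\xi\ge\mathrm{OPT}_{a+b}-\mathrm{OPT}_a-C\xi. \qquad ∎$$

### Proof of Theorem 2

We use the Bernoulli divergence bound $\mathrm{kl}(1/2,1/2+y)\le4y^2$ for $0\le y\le1/4$.

**The term $KN/\epsilon^2$.** Put $g=\lceil N/2\rceil$ and $\Delta=8\epsilon/N$. Give mean 1 to $N-g$ fixed arms, and call the remaining arms the pool. A uniformly random $g$-subset $\Gamma$ of the pool has mean $1/2+\Delta$. The rest of the pool has mean $1/2$.

Let $S$ be the set of pool arms chosen in round $T$, trimmed by a fixed rule to at most $g$ arms. Each trimmed arm can be replaced by an unchosen arm of mean 1, so $r_T\ge\Delta|\Gamma\setminus S|$. The guarantee therefore implies

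$$\mathbb E|\Gamma\cap S|\ge\tfrac78\cdot\tfrac34\,g=\tfrac{21}{32}\,g.$$

Put $w=K-N+1\ge\max\{2g,K/2\}$. For a subset $H$ of the pool, let $\mathbb P_H$ be the law when exactly the arms of $H$ are raised. Let $n_i$ be the number of pulls of arm $i$ up to round $T$. If $|H|=g-1$, there are $w$ pool arms outside $H$. Summing over them, Pinsker's inequality gives

$$\sum_{i}\mathbb P_{H\cup\{i\}}\{i\in S\}\le\sum_{i}\Big(\mathbb P_H\{i\in S\}+\Delta\sqrt{2\,\mathbb E_Hn_i}\Big)\le g+\Delta\sqrt{2wNT}.$$

The number of such sets $H$ is $g/w$ times the number of sets $\Gamma$. Hence

$$\mathbb E|\Gamma\cap S|\le g\Big(\tfrac12+2\Delta\sqrt{NT/K}\Big).$$

Comparing the two bounds gives $T\ge cKN/\epsilon^2$.

**The term $K\log(1/\delta)/\epsilon^2$.** Now put $\Delta=4\epsilon/N$. Give mean $1/2+\Delta$ to a fixed set $\Gamma$ of $N$ arms, and mean $1/2$ to all other arms. The other arms contain $\lfloor K/N\rfloor-1\ge K/(3N)$ disjoint groups of size $N$. One of these groups receives at most $3N^2T/K$ pulls in expectation.

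Raise the means in that group to $1/2+2\Delta$ to obtain a second instance. The divergence from the first law to the second is at most $768\epsilon^2T/K$.

Let $E$ be the event that at least $N/2$ arms of $\Gamma$ are chosen in round $T$. We have $r_T\ge2\epsilon$ on $E^c$ in the first instance, and on $E$ in the second. The Bretagnolle–Huber inequality, $\mathbb P(E^c)+\mathbb P'(E)\ge\frac12e^{-\mathrm{KL}(\mathbb P,\mathbb P')}$, now gives

$$T\ge\frac{K\log(1/(4\delta))}{768\,\epsilon^2}\ge c\,\frac{K\log(1/\delta)}{\epsilon^2}.$$

Averaging the two lower bounds completes the proof. ∎
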